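# Low-rank fine-tuning beyond kernels for arbitrary architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that LoRA efficiently finds a good solution linearize the network, assume a convexity-type property of the loss, or treat one specific shallow model. We give a guarantee in which the network above the adapted layer is an arbitrary Lipschitz function.

The inputs are Gaussian. The teacher differs from the base model by a worst-case rank-$r$ perturbation of the first layer, orthogonal to the pre-trained features. Let $s$ be the ratio of the perturbation's norm to the radius of the kernel regime. We prove that online SGD on both LoRA factors, started at the base model, reaches error $\varepsilon$ in $\tilde O(d)\cdot\mathrm{poly}(r,1/\varepsilon)\cdot e^{O(s^2)}$ iterations. This holds whenever the smallest singular value of the pre-trained layer exceeds the perturbation by a factor $e^{O(s^2)}\sqrt r\log^2(d/\varepsilon)$.

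The exponential factor in this condition cannot be avoided by descent dynamics. The range $s=O(\sqrt{\log d})$ in which we obtain polynomial time is nearly optimal for all algorithms, assuming subexponential hardness of LWE. Finally, for normalized teachers and smooth networks, we show that fine-tuning by rotations converges for perturbations of any size.

## 1 Introduction

A pre-trained network is usually adapted to a new task by freezing its weights and training a low-rank correction, a method known as LoRA [HSW+22]. The same recipe works across very different architectures, although the objective is non-convex both in the weights and in the two factors of the correction.

Early explanations replaced the network by its linearization at the pre-trained weights [MWY+23, JLR24]. Dayi and Chen [DC24] introduced a student-teacher model in which this approximation fails, and proved that online SGD still recovers the direction of the perturbation. Their base model has two layers. Their perturbation has rank one and a random sign vector as its left factor, and only the right factor is trained. They asked about joint training, higher rank, deeper networks, non-random perturbations, and computational-statistical gaps.

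Their proof expands the loss neuron by neuron in the Hermite basis, which is not available for a general network. This leads to our question:

> *Is there a reason for low-rank fine-tuning to converge outside the kernel regime that does not depend on the architecture?*

We identify such a reason. The gradient is governed by the correlation between the student's Jacobian and the teacher's. The two networks are evaluated at points that differ by an independent Gaussian vector. Since the Gaussian has a positive Fourier transform, this correlation remains essentially positive semidefinite long after linearization has failed.

### 1.1 Problem formulation

Let $W\in\mathbb R^{k\times d}$ be the pre-trained first layer, with $k<d$ and smallest singular value $\Lambda>0$. Let $F:\mathbb R^k\to\mathbb R^m$ be the rest of the network, and let $J$ be its Jacobian. Define
$$f_\Delta(x)=F((W+\Delta)x).$$
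The *base model* $f_0$ is known. We receive independent examples
$$x\sim\mathcal N(0,I_d),\qquad y=f_{\Delta^*}(x)+\nu,$$
and want to minimize
$$L(\Delta)=\tfrac12\,\mathbb E|f_\Delta(x)-f_{\Delta^*}(x)|^2 .$$
Call a matrix $\Delta$ *admissible* if $\Delta W^\top=0$. Two-layer networks correspond to $F(z)=\sum_i\lambda_i\sigma(z_i)$.

**Distance from lazy training.** The kernel approximation treats $J$ as constant. We measure how far the weights can move before this becomes inaccurate.

**Definition 1.** For $\tau>0$, a number $\ell>0$ is a *$\tau$-kernel radius* of the base model if, for all admissible $U$ with $\|U\|_F\le\ell$ and all unit $v\in\mathbb R^k$,
$$\mathbb E\,|J((W+U)x)v-J(Wx)v|^2\le\tfrac14\big(\mathbb E|J(Wx)v|^2+\tau\big).$$

Every Lipschitz $F$ has a $\tau$-kernel radius, because translation is continuous in $L^2$. For a perturbation of norm at most $\xi$ we put
$$s=\xi/\ell .$$
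Lazy training corresponds to $s\ll1$.

For example, let $k=1$ and $F(z)=e^{iz}\in\mathbb C=\mathbb R^2$, so that we may take $\ell=1/2$. The teacher $\Delta^*=\xi u^\top$ multiplies the base model by $e^{i\xi\langle u,x\rangle}$. A linearized model captures only the Hermite components of this factor of degree at most one. These carry a fraction $(1+\xi^2)e^{-\xi^2}$ of its energy, which is below $0.2\%$ when $\xi=3$. Our main theorem covers this example for every $\xi$, once $\Lambda$ is large enough.

### 1.2 Our contributions

#### 1.2.1 Assumptions

**Assumption 1 (Normalization).** $F$ is $1$-Lipschitz.

**Assumption 2 (Orthogonal low-rank perturbation).** $\Delta^*$ is admissible, has rank at most $r\le d-k$, and satisfies $\|\Delta^*\|_F\le\xi$.

**Assumption 3 (Label noise).** $\mathbb E[\nu\mid x]=0$ and $\mathbb E|\nu|^4\le\xi^4$.

Assumption 1 fixes the units in which error is measured. It allows ReLU networks of any depth and width. The orthogonality in Assumption 2 is inherited from [DC24]: the new task uses input directions that the base model ignores. We need no randomness, quantization or conditioning of $\Delta^*$, and $r$ and $\xi$ are only upper bounds.

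#### 1.2.2 Training algorithm

The student's first layer is $W+\xi BA$, with $B\in\mathbb R^{k\times r}$ and $A\in\mathbb R^{r\times d}$. As is usual for LoRA, $B_0=0$ and $A_0$ is random. We draw $A_0$ uniformly among matrices whose rows are orthonormal and orthogonal to the rows of $W$.

Let $\Pi_\perp$ project onto the kernel of $W$, and write $\operatorname{orth}(A)=(AA^\top)^{-1/2}A$. At step $j$ we draw a fresh example, form $\hat L=|f_{\xi BA}(x)-y|^2/(2\xi^2)$, and update both factors simultaneously:
$$\begin{aligned}B_{j+1}&=B_j-\eta K\,(\nabla_B\hat L+\lambda_jB_j),\\ A_{j+1}&=\operatorname{orth}\big(A_j-\eta\,\nabla_A\hat L\,(\Pi_\perp-A_j^\top A_j)\big).\end{aligned}\tag{1}$$
The second line is the rank-$r$ form of the spherical update in [DC24]. The factor $B$ has a larger step size, as in LoRA+ [HGY24], and a decreasing weight decay $\lambda_j$.

#### 1.2.3 Statement of results

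**Joint training for any network.** Our main result is the following.

**Theorem 1 (Informal, see Theorem 4).** *Suppose $\Lambda\ge Ce^{4s^2}\sqrt r\log^2(d/\varepsilon)\cdot\xi$. Under Assumptions 1–3, with probability $0.99$, the iteration (1) reaches loss $\varepsilon\xi^2$ in $\tilde O(d)\cdot\mathrm{poly}(r,1/\varepsilon)\cdot e^{O(s^2)}$ steps.*

Once $F$ is normalized, the architecture enters only through $s$. No information exponent appears, and the student needs no more rank than the teacher.

The hypothesis says that the weights change little *in relative terms*. It does not say that the network is nearly linear in that change. The two conditions differ whenever $F$ varies on a finer scale than the range of its input, which deep networks can do [Tel16].

**Limits of fine-tuning.** Both occurrences of $e^{O(s^2)}$ reflect real obstructions.

**Theorem 2 (Informal, see Theorems 9 and 10).** *There are rank-one instances with $\Lambda/\xi=e^{\Omega(s^2)}$ on which a loss barrier traps gradient flow near the base model. Moreover, under subexponential hardness of LWE, for every $\delta>0$ no polynomial-time algorithm solves all rank-one instances with $s\le(\log d)^{1/2+\delta}$, however large $\Lambda$ is. The hard instances are statistically learnable from $\tilde O(d)$ samples.*

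Thus worst-case fine-tuning has a computational-statistical gap. For large $\Lambda/\xi$ the gap opens at $s=(\log d)^{1/2+o(1)}$, and LoRA runs in polynomial time up to $s=O(\sqrt{\log d})$.

**Perturbations of any size.** The barrier in Theorem 2 arises because the perturbation changes the variance of the preactivations. If this variance is held fixed, as in orthogonal fine-tuning [QLF+23], the size restriction disappears.

**Theorem 3 (Informal, see Theorem 5).** *Let $F$ be any smooth network, and let the teacher's first layer be the orthonormalization of $W+\Delta^*$, where $\Delta^*$ is admissible and arbitrarily large. Then gradient flow over rotations of $W$ converges to zero loss. Online SGD reaches any fixed accuracy in $O(d)$ steps.*

**Remark (Scope).** Theorem 1 does not contain the theorems of [DC24], which allow $\xi\asymp\sqrt k$, or an ill-conditioned $W$, for two-layer networks and random perturbations. Theorem 2 shows that some restriction on $\xi/\Lambda$ is unavoidable for general $F$. In Theorem 3 the student's rank is unconstrained, and the constant in $O(d)$ is large. All our results concern the first layer and Gaussian inputs.

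### 1.3 Related work

**Theory of LoRA.** The closest work is [DC24], discussed above. Kim, Kim and Ryu [KKR25] classify the local minima of LoRA under restricted strong convexity and smoothness. Zhang, Liu and Chen [ZLC25] prove convergence from a spectral initialization for linear models and for a single ReLU layer. For general losses, [WLL26] gives rates for reaching stationary points. Solvable models include single-index [NLB26] and attention models [DBZ26]. In [NLB26] the teacher's perturbation is not orthogonal to the pre-trained weights, and LoRA can stall. A row-orthonormal $A$ with a free $B$ is also used in [ZST26]. We know of no earlier efficient global guarantee for LoRA outside the kernel regime that allows an arbitrary network.

**Multi-index models.** From a random start, the cost of online SGD on a single-index model is set by the information exponent [BGJ21]. We use that paper's decomposition into drift and martingale terms. Bietti, Bruna and Pillaud-Vivien [BBP23] prove global convergence for multi-index models when the link function is refitted infinitely fast. They also show that the flow can be trapped when the link is known and fixed. Theorem 3 concerns the latter case and uses their Hermite description of the loss. Its new ingredient is an invariant set that contains the pre-trained weights and no traps.

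Cornacchia, Mikulincer and Mossel [CMM25] show that a random shift of the input removes the information exponent. The pre-trained preactivations play a related role here. Our determinant potential comes from subspace tracking [ZB16].

**Periodic targets.** Shamir [Sha18] used Fourier analysis to show that gradients are exponentially uninformative for high-frequency periodic targets. Song, Zadik and Bruna [SZB21] proved hardness for such targets from continuous LWE [BRST21]. Theorem 10 adapts their reduction and combines it with the hardness result of [GVV22].

### 1.4 Technical preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. For positive semidefinite $H$, let $\|X\|_H^2=\langle X,HX\rangle$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless stated otherwise. We set $J=0$ on the null set where $F$ is not differentiable.

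**Gaussian facts.** A polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_t\le t\|X\|_2$ for $t\ge2$ [O'D14]. An $r\times r$ standard Gaussian matrix has an inverse of operator norm at least $t$ with probability at most $2.35\sqrt r/t$ [SST06].

**Hermite analysis.** Suppose $z,z^*$ are jointly Gaussian, each standard, with cross-covariance $\operatorname{diag}(q_1,\dots,q_k)$. If $\phi$ has normalized Hermite coefficients $\hat\phi_\alpha$, then
$$\mathbb E\,\phi(z)\phi(z^*)=\sum_{\alpha\in\mathbb N^k}\hat\phi_\alpha^2\prod_iq_i^{\alpha_i}.\tag{2}$$

## 2 Main results

### 2.1 Joint training of both factors

**Theorem 4.** *There are absolute constants $C_1,C_2,C_3$ for which the following holds. Let Assumptions 1–3 hold, let $0<\varepsilon<1/2$, and put*
$$P=C_1r\log d,\qquad\tau=\frac{\varepsilon}{64P}.$$
*Let $\ell$ be a $\tau$-kernel radius, let $s=\xi/\ell$, and suppose*
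$$\Lambda\ge C_2\,e^{4s^2}\sqrt r\,\log^2(d/\varepsilon)\cdot\xi.\tag{3}$$
*Set $\kappa=2^{-1-5s^2}$ and $T=2P/(\kappa\varepsilon)$. Run (1) for $n=\lceil C_3r^2dT^6\rceil$ steps with*
$$\eta=\frac Tn,\qquad K=72T,\qquad\lambda_j=\frac1{(1+\eta j)\log T}+\frac1T .$$
*Then $L(\xi B_nA_n)\le\varepsilon\xi^2$ with probability at least $0.99$.*

We have not optimized the polynomial factors.

### 2.2 Perturbations of any size

Here $WW^\top=I$, which can be arranged by absorbing a linear map into $F$. For admissible $\Delta^*$, define
$$W^*=(I+\Delta^*\Delta^{*\top})^{-1/2}(W+\Delta^*).$$
This matrix has orthonormal rows, and the rank of $W^*-W$ is at most that of $\Delta^*$. The labels are $y=F(W^*x)\in\mathbb R$, and the loss is $\mathcal L(W')=\frac12\mathbb E(F(W'x)-y)^2$. Online SGD over rotations starts at $W_0=W$ and sets
$$W_{j+1}=W_je^{-\eta\Omega},\qquad\Omega=W_j^\top px^\top-xp^\top W_j,\qquad p=(F(W_jx)-y)\nabla F(W_jx).\tag{4}$$
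Its population flow is $\dot W_t=-W_t\,\mathbb E\Omega$.

**Theorem 5.** *Let $F:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz with $b$-Lipschitz gradient. Let $\Delta^*$ be admissible of rank at most $r$, let $\varepsilon>0$, and put*
$$a=\tfrac12\log(1+\|\Delta^*\|_{\rm op}^2),\qquad T=\frac{ra}\varepsilon\,e^{2a/\varepsilon}.$$
*The population flow has loss at most $\varepsilon$ at all times $t\ge T$. Moreover, there is $C=C(r,a,b,\varepsilon)$ such that $n\ge Cd$ steps of (4) with $\eta=T/n$ give $\mathcal L(W_n)\le2\varepsilon$ with probability at least $0.99$.*

The proof is in Appendix C.

## 3 Technical overview

Section 3.1 describes the population gradient, and Section 3.2 explains how its structure controls the two factors. Section 3.3 deduces Theorem 4. Section 3.4 proves the lower bounds.

In Sections 3.1–3.3 and Appendices A and B we take $\xi=1$. This loses nothing: replace $F(z)$ by $F(\xi z)/\xi$, and divide $W$, $\Delta^*$ and $y$ by $\xi$.

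Write $z=Wx\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq\Lambda^2I$, and let $\gamma$ be the density of $z$. Let $g\sim\mathcal N(0,I_{d-k})$ be the coordinates of $x$ in the kernel of $W$. It is independent of $z$. We identify admissible matrices with $k\times(d-k)$ matrices acting on $g$, and put
$$\Gamma=\Delta-\Delta^*,\qquad\hat z=z+\Delta g,\qquad z^*=z+\Delta^*g .$$

### 3.1 Positivity of the population gradient

**Proposition 6.** *For admissible $\Delta$ we have $\nabla L(\Delta)=G\,\Gamma+N\Delta$, where*
$$G=\mathbb E\big[J(\hat z)^\top J(z^*)\big],\qquad N=\mathbb E\big[J(\hat z)^\top(F(\hat z)-F(z^*))\,z^\top\big]\Sigma^{-1}.$$

In the kernel regime $G$ is close to $H_0=\mathbb E[J(z)^\top J(z)]$. Outside it, $G$ can be exponentially smaller, and it need not be symmetric.

To see what survives, put $\psi=J\sqrt\gamma$ and let $\hat\psi$ be its unitary Fourier transform. When $\Lambda$ is large, shifting $z$ barely changes $\gamma$. Then $G$ is close to
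$$G_0=\mathbb E_g\int\psi(z+\Delta g)^\top\psi(z+\Delta^*g)\,dz=\int\hat\psi(\omega)^*\hat\psi(\omega)\,e^{-|\Gamma^\top\omega|^2/2}\,d\omega,\tag{5}$$
where the second equality is Plancherel's theorem. This matrix is positive semidefinite for every $F$. The nonlinearity damps the contribution of each frequency but does not reverse its sign.

The convergence proof needs the following quantitative form of this observation.

**Condition 1 (Positivity, with parameters $\kappa,\theta,\tau$).** For every admissible $\Delta$ with $\|\Gamma\|_F^2\le5$, there is a positive semidefinite $\bar G$ such that, for all matrices $X,X'$ of equal size with $k$ rows:

- (a) $|\langle X,(G-\bar G)X'\rangle|\le\theta\|X\|_{\bar G}\|X'\|_{\bar G}+2\kappa\tau\|X\|_F\|X'\|_F$;
- (b) $|\langle X,NX'\rangle|\le\theta\sqrt{\kappa L(\Delta)}\,\|X\|_{\bar G}\|X'\|_F$;
- (c) $\kappa L(\Delta)\le\|\Gamma\|_{\bar G}^2$.

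**Lemma 7.** *Let $0<\tau<1$, and let $1/s$ be a $\tau$-kernel radius. Put $q=2+\log(1/\tau)$ and $\beta=C_0q/\Lambda$, where $C_0$ is a large absolute constant. If $\beta\le1/10$, then Condition 1 holds with $\kappa=2^{-1-5s^2}$ and $\theta=3\beta/\kappa$.*

Both statements are proved in Appendix A. The errors involving $\theta$ are relative to $\bar G$. This is why (3) depends only logarithmically on $\varepsilon$, and not at all on the conditioning of $H_0$.

### 3.2 From positivity to convergence

The matrix $G$ changes during training, and the factorization has saddle points. We handle both by a change of variables.

Write $\Delta^*=B^*A^*$, where $A^*$ has $r$ orthonormal rows and $\|B^*\|_F\le1$. Some columns of $B^*$ may vanish. Define
$$Q=AA^{*\top},\qquad Z=Q^\top Q\preceq I,\qquad Y=BQ^{-\top},\qquad D=Y-B^*.$$
The eigenvalues of $Z$ are the squared cosines of the angles between the student's and the teacher's input subspaces. Since $\Gamma=DQ^\top A-B^*A^*(I-A^\top A)$,
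$$\Gamma\Gamma^\top=DZD^\top+B^*(I-Z)B^{*\top}.\tag{6}$$

For intuition, ignore the noise, the weight decay and $N$, and suppose $G\succeq0$. The fast update of $B$ drives $GD$ to zero. Once $GD=0$, the update of $A$ gives
$$\frac d{dt}\log\det Z=2\|B^*(I-Z)^{1/2}\|_G^2=2\|\Gamma\|_G^2\gtrsim\kappa L .$$
This holds however $G$ varies in time. The quantity $\log\det Z$ starts at $-O(r\log d)$ and never exceeds zero, so the loss at time $t$ is $O(r\log d/(\kappa t))$. No separate analysis of saddle points is needed. Appendix B makes this rigorous for SGD and proves the following.

**Theorem 8.** *Let Assumptions 1–3 hold with $\xi=1\le\Lambda$, and choose the parameters as in Theorem 4. If Condition 1 holds with $24\,\theta^2P\log T\le1$, then $L(B_nA_n)\le\varepsilon$ with probability at least $0.99$.*

### 3.3 Putting everything together

*Proof of Theorem 4.* Let $q,\beta,\theta$ be as in Lemma 7. We have
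$$q=O(\log(d/\varepsilon)),\qquad\log T=O\big((1+s^2)\log(d/\varepsilon)\big),\qquad\kappa^{-2}(1+s^2)=O(e^{8s^2}).$$
Therefore
$$24\,\theta^2P\log T=O\big(e^{8s^2}r\log^4(d/\varepsilon)/\Lambda^2\big).$$
By (3), this is at most $1$ when $C_2$ is large enough. In particular $\beta\le\theta\le1/10$. Now apply Lemma 7 and Theorem 8. ∎

### 3.4 Barriers to fine-tuning

Both constructions have $k=r=1$, $W=\Lambda e_1^\top$ and $\Delta^*=\xi u^\top$, where $u\perp e_1$ is a unit vector. The outputs lie in $\mathbb C=\mathbb R^2$.

**Theorem 9.** *Let $2\le\Lambda\le e^{\xi^2/64}/8$ and $F(z)=\frac14(2-\cos(z/\Lambda))e^{iz}$. Then $F$ is $1$-Lipschitz, and $1/8$ is a $\tau$-kernel radius for every $\tau$. For admissible $\Delta$,*
$$L(\Delta)>L(0)\ \text{ if }|\Delta|=1,\qquad L(\Delta)\ge\tfrac1{20}\ \text{ if }|\Delta|\le1.$$

Consequently, a continuous admissible path from $0$ along which $L\le L(0)$ never reaches loss below $1/20$. This applies to the gradient flow of (1), with any nonincreasing weight decay. Here $s=8\xi$, and $\Lambda/\xi$ can be as large as $e^{s^2/4096}/s$.

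*Proof.* We have $1/4\le|F'|\le1$ and $|F''|\le1$. These give the Lipschitz bound and the kernel radius.

The function $F$ is a combination of three exponentials. Their frequencies lie in $[1/2,3/2]$, and the absolute values of their coefficients sum to $3/4$. The hypothesis forces $\xi\ge6$. Hence, if $|\Delta|\le1$, any two of the frequencies satisfy $|\omega\Delta-\omega'\Delta^*|\ge\xi/4$. Averaging over the coordinates orthogonal to $e_1$ gives
$$|\mathbb E\langle f_\Delta,f_{\Delta^*}\rangle|\le\tfrac9{16}e^{-\xi^2/32}\le\frac1{100\Lambda^2}.$$
Since $|F|\ge1/4$, we get $L(\Delta)\ge\frac1{16}-\frac1{400}\ge\frac1{20}$.

With $v=1+|\Delta|^2/\Lambda^2\in[1,5/4]$, we also have
$$\tfrac12\mathbb E|f_\Delta|^2=\tfrac1{32}\big(\tfrac92-4e^{-v/2}+\tfrac12e^{-2v}\big).$$
On this interval the bracket has derivative at least $0.9$. Thus $|\Delta|=1$ implies $L(\Delta)-L(0)\ge(\frac{0.9}{32}-\frac2{100})\Lambda^{-2}>0$. ∎

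The *continuous LWE* problem (CLWE) with frequency $\omega$ and noise $\alpha$ asks to distinguish two sources of samples $(g,t)$, where $g$ is standard Gaussian. In the first, $t=\omega\langle u,g\rangle+\mathcal N(0,\alpha^2)\bmod1$ for a hidden unit vector $u$. In the second, $t$ is uniform and independent of $g$.

By subexponential hardness of LWE we mean the following: for every $c<1$, decisional LWE in dimension $n$, with polynomial modulus and inverse-polynomial noise rate, is hard given $2^{n^c}$ time and samples. Under this assumption, for every $\delta>0$, CLWE in dimension $d$ has no polynomial-time distinguisher for some $1\le\omega\le(\log d)^{1/2+\delta}$ and $\alpha\le1/10$ [GVV22, Corollary 2 and the discussion following it].

**Theorem 10.** *Let $\omega\ge1$, $\alpha\le1/10$ and $\Lambda>0$. Consider the instances with $F(z)=e^{-2\pi^2\alpha^2}e^{iz}$ and $\xi=2\pi\omega$, for which we may take $s=4\pi\omega$. Suppose a polynomial-time algorithm, for every $u$ and all noise satisfying Assumption 3, outputs with probability $2/3$ an efficiently computable $h$ with $\frac12\mathbb E|h-f_{\Delta^*}|^2\le\frac18$. Then CLWE in dimension $d-1$ with parameters $\omega,\alpha$ has a polynomial-time distinguisher with constant advantage.*

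*Proof.* Given $(g,t)$, draw $x_1\sim\mathcal N(0,1)$ and output $x=(x_1,g)$ and $y=e^{i(\Lambda x_1+2\pi t)}$. For the first source, $\mathbb E[y\mid x]=f_{\Delta^*}(x)$ and $|\nu|\le2\le\xi$, so these are valid examples.

Run the algorithm and project the values of $h$ onto the unit disc, which cannot increase its error. Since $|f_{\Delta^*}|^2\ge2/3$, success implies
$$\mathbb E\langle h,y\rangle=\mathbb E\langle h,f_{\Delta^*}\rangle\ge\tfrac12\big(\tfrac23-\tfrac14\big)>\tfrac15 .$$
For the second source, $\mathbb E\langle h,y\rangle=0$. A constant number of fresh samples separates the two cases. ∎

On the same instances, least squares over a net of the sphere with mesh $1/(10\xi)$ reaches this accuracy from $O(d\log\xi)$ samples, by Hoeffding's inequality and a union bound. This completes the proof of Theorem 2.

## 4 Outlook

For orthogonal perturbations, the convergence of fine-tuning follows from a positivity property that needs no structure in the network. Several questions remain.

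It would be valuable to extend this property to hidden layers, whose inputs are not Gaussian, and to several adapters trained together. We also do not know whether the larger step size for $B$ and the orthonormalization of $A$ are necessary. Finally, joint training of wide two-layer networks at the scale $\xi\asymp\sqrt k$ of [DC24] remains open. By Theorem 9, a proof for plain LoRA at that scale must use some feature of the network or of the perturbation.

## Appendix A. Deferred proofs for the population gradient

### A.1 Computing the gradient

*Proof of Proposition 6.* Both $\hat z$ and $z^*$ have densities, so $F$ is almost surely differentiable at both. Put $R=F(\hat z)-F(z^*)$. Dominated convergence gives $\nabla L=\mathbb E[J(\hat z)^\top Rg^\top]$.

The pair $(\hat z,g)$ has density $\pi\propto\gamma(\hat z-\Delta g)e^{-|g|^2/2}$, which satisfies
$$g\,\pi=-\nabla_g\pi+\Delta^\top\Sigma^{-1}z\,\pi .$$
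For fixed $\hat z$, the function $R=F(\hat z)-F(\hat z-\Gamma g)$ is Lipschitz in $g$. Its derivative is $J(z^*)\Gamma$ for almost every $(\hat z,g)$. Integrating by parts in $g$, the first term above contributes $G\Gamma$ and the second contributes $N\Delta$. ∎

We record three consequences of Assumption 1:
$$\|G\|_{\rm op}\le1,\qquad L(\Delta)\le\tfrac12\|\Gamma\|_F^2,\qquad\|\nabla L(\Delta)\|_F\le\|\Gamma\|_F .$$

### A.2 Verifying Condition 1

Let $q$ and $\beta\le1/10$ be as in Lemma 7.

**Lemma 11.** *Let $\|U\|_F\le4$ and $\rho(z,g)=(\gamma(z-Ug)/\gamma(z))^{1/2}$. If a vector-valued function $\phi(z,g)$ has $\mathbb E|\phi|^4\le3$, then*
$$\mathbb E\big[|\phi|^2(\rho-1)^2\big]\le\beta^2(\mathbb E|\phi|^2+\tau),\qquad\mathbb E|\phi(z+Ug,g)|^2\le2(\mathbb E|\phi|^2+\tau).$$

*Proof.* The function
$$\log\rho=\tfrac12\langle Ug,\Sigma^{-1}z\rangle-\tfrac14|\Sigma^{-1/2}Ug|^2$$
is a Gaussian polynomial of degree two with $L^2$ norm $O(1/\Lambda)$. Hence $\|\log\rho\|_t\le Ct/\Lambda$ for $t\ge2$, and
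$$\|\rho-1\|_{2q}\le\sum_{i\ge1}\frac{(2Cqi/\Lambda)^i}{i!}\le\sum_{i\ge1}(2eCq/\Lambda)^i=O(q/\Lambda).$$
By Hölder's inequality,
$$\mathbb E\big[|\phi|^2(\rho-1)^2\big]\le(\mathbb E|\phi|^2)^{1-2/q}\,(\mathbb E|\phi|^4)^{1/q}\,\|\rho-1\|_{2q}^2 .$$
Since $\tau^{-1/q}\le e$, the first factor is at most $e^2(\mathbb E|\phi|^2+\tau)$. This proves the first claim for large $C_0$. For the second,
$$\mathbb E|\phi(z+Ug,g)|^2=\mathbb E[|\phi|^2\rho^2]\le(1+\beta)^2(\mathbb E|\phi|^2+\tau).\qquad∎$$

*Proof of Lemma 7.* Put $H=H_0+\tau I$. Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure in $z$ and Gaussian measure in $g$. Every shift matrix below has Frobenius norm at most $1+\sqrt5<4$.

Changing variables and applying Lemma 11 to $\phi=J(z)v/|v|$ gives
$$\big\|J(z+Ug)v\sqrt{\gamma(z)}-\psi(z+Ug)v\big\|\le\beta\|v\|_H.\tag{7}$$
Also $\|\psi(z+Ug)v\|\le\|v\|_H$. Applying these bounds with $U=\Delta$ and $U=\Delta^*$ yields
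$$|v^\top(G-G_0)v'|\le(2\beta+\beta^2)\|v\|_H\|v'\|_H\le3\beta\|v\|_H\|v'\|_H.\tag{8}$$

**Lower bound on $G_0$.** Let $v$ be a unit vector with $h:=v^\top H_0v\ge\tau$. The measure $d\mu=|\hat\psi(\omega)v|^2d\omega$ has mass $h$. Let $t=\min\{1,1/(\sqrt5s)\}$, so that $\|t\Gamma\|_F\le1/s$. Plancherel's theorem, (7) and Definition 1 give
$$2\int\big(1-e^{-t^2|\Gamma^\top\omega|^2/2}\big)d\mu=\|\psi(z+t\Gamma g)v-\psi(z)v\|^2\le(\beta+\tfrac12)^2(h+\tau)\le h .$$
By (5) and Jensen's inequality,
$$v^\top G_0v\ge h\Big(\frac1h\int e^{-t^2|\Gamma^\top\omega|^2/2}d\mu\Big)^{1/t^2}\ge h\,2^{-1/t^2}\ge\kappa h .$$
For unit $v$ with $h<\tau$ we still have $v^\top G_0v\ge0$. Therefore $G_0\succeq\kappa(H_0-\tau I)$, and
$$\bar G:=G_0+2\kappa\tau I\succeq\kappa H.\tag{9}$$

**Part (a).** Apply (8) to each pair of corresponding columns of $X$ and $X'$. Then use Cauchy–Schwarz and (9).

**Part (b).** For unit vectors $v,v'$,
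$$|v^\top Nv'|^2\le2L\cdot\mathbb E\big[|J(\hat z)v|^2\langle v',\Sigma^{-1}z\rangle^2\big].$$
We have $|J(\hat z)v|\le1$, and $\mathbb E|J(\hat z)v|^2\le2\|v\|_H^2$ by Lemma 11. The Gaussian $\langle v',\Sigma^{-1}z\rangle$ has variance at most $\Lambda^{-2}$. By Hölder's inequality, the expectation is at most
$$(2\|v\|_H^2)^{1-1/q}\cdot\frac{2q}{\Lambda^2}\le\frac{4eq}{\Lambda^2}\|v\|_H^2 .$$
Hence $|v^\top Nv'|\le\beta\sqrt L\,\|v\|_H$. Sum over columns and use (9).

**Part (c).** Assume $\Gamma\ne0$. Almost surely,
$$F(\hat z)-F(z^*)=\int_0^1J\big(z+(\Delta^*+t\Gamma)g\big)\Gamma g\,dt .$$
Lemma 11 applies to $\phi=J(z)\Gamma g/\|\Gamma\|_F$ and shows that the integrand has second moment at most $2\|\Gamma\|_H^2$. So $L\le\|\Gamma\|_H^2$, and (9) finishes the proof. ∎

### A.3 A descent inequality

Although $F$ need not be smooth, $L$ obeys the usual quadratic upper bound.

**Lemma 12.** *Let $\Lambda\ge1$. If $\Delta$ and $\Delta+U$ lie within Frobenius distance $4$ of $\Delta^*$, then*
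$$L(\Delta+U)\le L(\Delta)+\langle\nabla L(\Delta),U\rangle+5\|U\|_F^2 .$$

*Proof.* Fix $g$ and put $a=Ug$. The function $R(z)=F(\hat z)-F(z^*)$ is $2$-Lipschitz and bounded by $|\Gamma g|$. Let $\delta(z)=F(\hat z+a)-F(\hat z)$, so $|\delta|\le|a|$.

Conditionally on $g$, the second difference $L(\Delta+U)+L(\Delta-U)-2L(\Delta)$ is at most
$$|a|^2+\int\langle R(z),\delta(z)-\delta(z-a)\rangle\gamma(z)\,dz .$$
The integral equals
$$\int\big\langle\delta(z),\,R(z)\gamma(z)-R(z+a)\gamma(z+a)\big\rangle\,dz\le|a|^2(2+|\Gamma g|),$$
because $\|\gamma-\gamma(\cdot+a)\|_1\le|a|/\Lambda\le|a|$.

Averaging over $g$ bounds the second difference by $(3+4\sqrt3)\|U\|_F^2\le10\|U\|_F^2$. Thus $L-5\|\cdot\|_F^2$ is continuous and midpoint concave on the ball. It is therefore concave, and lies below its tangent planes. ∎

## Appendix B. Finite-sample analysis

We prove Theorem 8, using the variables of Section 3.2.

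### B.1 Initialization and good states

We can write $A_0=\operatorname{orth}(\Theta)$ for a standard Gaussian matrix $\Theta$. Then $Q_0^{-1}=(\Theta A^{*\top})^{-1}(\Theta\Theta^\top)^{1/2}$. With probability at least $0.995$, these two factors have operator norms $O(\sqrt r)$ and $O(\sqrt d)$. On that event,
$$\operatorname{tr}Z_0^{-1}\le C'r^2d$$
for an absolute constant $C'\ge1$. We condition on it.

Put $M=e^{16}C'r^2d$. Choose $C_1$ so that $P\ge r\log(C'r^2d)+23$. Then $P\ge-\log\det Z_0+23$, and the hypothesis of Theorem 8 gives $\theta\le1/10$. For large $C_3$, the parameters satisfy
$$\kappa\tau=\frac1{32T},\qquad\lambda_j\le1,\qquad\eta\sum_{j<n}\lambda_j\le3,\qquad\eta K\le\frac12 .$$

Write $L_j=L(B_jA_j)$. Call the state at step $j$ *good* if $Q_j$ is invertible and
$$\|D_j\|_F\le2,\qquad\operatorname{tr}Z_j^{-1}\le M,\qquad\kappa L_j\le\frac{2P}{1+\eta j}.$$
The initial state is good, since $D_0=-B^*$.

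In a good state $\|B\|_F\le\|Y\|_F\le3$, and $\|\Gamma\|_F^2\le5$ by (6). So Condition 1 applies. Define
$$u=\|D\|_{\bar G}^2,\qquad w=\|B^*(I-Z)^{1/2}\|_{\bar G}^2 .$$
By (6) and Condition 1(c),
$$\kappa L\le u+w.\tag{10}$$

We track four potentials:
$$\Phi^1=\|D\|_F^2,\quad\Phi^2=-\log\det Z,\quad\Phi^3=\log\operatorname{tr}Z^{-1},\quad\Phi^4_j=L_j+\tfrac{\lambda_j}2\|B_j\|_F^2 .$$

### B.2 One step of SGD

Fix a good state. We drop the index $j$ and mark the next iterate with a prime. For the fresh example, put
$$p=J(\hat z)^\top(F(\hat z)-y),\qquad g_\perp=(I-A^\top A)g,\qquad\Xi=-Y^\top p\,(A^*g_\perp)^\top,$$
$$X=K(1+|p|)\big(1+|g|+|Q^{-1}Ag|\big).$$
We have $\mathbb E[pg^\top]=\nabla L$. Since $|p|\le|\Gamma g|+|\nu|$, we also have $\mathbb E|p|^4=O(1)$. Finally, $\mathbb E|Q^{-1}Ag|^2=\operatorname{tr}Z^{-1}$. Cauchy–Schwarz therefore gives
$$\mathbb EX^2=O(K^2M).\tag{11}$$

**Lemma 13.** *There is an absolute $c_0>0$ such that, if $\eta X\le c_0$, then $Q'$ is invertible and each $\Phi^i$ increases by at most $\eta\zeta^i+C\eta^2X^2$. Here*
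$$\begin{aligned}\zeta^1&=-2\big\langle D,\;Kp(Q^{-1}Ag)^\top+K\lambda Y+Y\Xi^\top\big\rangle,\\ \zeta^2&=-2\operatorname{tr}\Xi,\\ \zeta^3&=-2\operatorname{tr}(\Xi Z^{-1})/\operatorname{tr}Z^{-1},\\ \zeta^4&=-K\big\langle\nabla L\,A^\top+\lambda B,\;p(Ag)^\top+\lambda B\big\rangle-\big\langle B^\top\nabla L,\;B^\top pg_\perp^\top\big\rangle.\end{aligned}$$
*Moreover, $|\zeta^i|\le CX$ for every example.*

*Proof.* Put $h=Y^\top p$, so that $B^\top p=Qh$. Since $Ag_\perp=0$, the rows of $A-\eta Qhg_\perp^\top$ have Gram matrix $I+\eta^2|g_\perp|^2Qhh^\top Q^\top$. Hence, for some $0\le\chi\le\eta^2|g|^2/2$,
$$A'=(I-\chi Qhh^\top Q^\top)(A-\eta Qhg_\perp^\top),\qquad B'=B-\eta K\big(p(Ag)^\top+\lambda B\big).$$
Multiplying the first identity by $A^{*\top}$ shows that the overlap evolves multiplicatively:
$$Q'=QS,\qquad S=(I-\chi hh^\top Z)(I+\eta\Xi).$$
In operator norm, $S^{-1}=I-\eta\Xi+O(\eta^2X^2)$. It follows that
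$$Y'=B'Q^{-\top}S^{-\top}=Y-\eta K\big(p(Q^{-1}Ag)^\top+\lambda Y\big)-\eta Y\Xi^\top+O(\eta^2X^2)$$
in Frobenius norm. This gives the claim for $\Phi^1$.

The matrix $\Xi$ has rank at most one, so $\det S=(1-\chi h^\top Zh)(1+\eta\operatorname{tr}\Xi)$. This gives the claim for $\Phi^2$. For $\Phi^3$, use $Z'^{-1}=S^{-1}Z^{-1}S^{-\top}$ and $\log(1+t)\le t$.

Finally,
$$B'A'-BA=(B'-B)A-\eta BB^\top pg_\perp^\top+O(\eta^2X^2).$$
Lemma 12 and $\lambda_{j+1}\le\lambda_j$ give the claim for $\Phi^4$. The bounds $|\zeta^i|\le CX$ follow from the formulas. ∎

**Lemma 14.** *In a good state,*
$$\mathbb E\zeta^1\le-K\big(u+\lambda(\|D\|_F^2-2)\big),\qquad\mathbb E\zeta^2\le-w+2u+\tfrac1T,\qquad\mathbb E\zeta^3\le2u+\tfrac1T,\qquad\mathbb E\zeta^4\le0 .$$

*Proof.* Proposition 6 gives
$$\mathbb E\big[p(Q^{-1}Ag)^\top\big]=GD+NY,\qquad\mathbb E\,\Xi=Y^\top GB^*(I-Z).$$

*The first potential.* Condition 1(a) and (b) yield
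$$\langle D,GD\rangle\ge0.9u-8\kappa\tau,\qquad|\langle D,NY\rangle|\le3\theta\sqrt{\kappa Lu}\le0.4u+6\theta^2\kappa L .$$
Also $2\langle D,Y\rangle\ge\|D\|_F^2-1$ and $2|\langle D,Y\,\mathbb E\Xi^\top\rangle|\le36$. Therefore
$$\frac{\mathbb E\zeta^1}K\le-u-\lambda(\|D\|_F^2-1)+\Big(16\kappa\tau+\frac{36}K\Big)+12\theta^2\kappa L .$$
The term in large parentheses equals $1/T$. The last term is at most $24\theta^2P/(1+\eta j)\le1/((1+\eta j)\log T)$. Their sum is at most $\lambda_j$, as required.

*The second and third potentials.* Let $V$ be symmetric with $\|V\|_{\rm op}\le1$. Put $a=\|B^*V\|_{\bar G}$ and $b=\|DV\|_{\bar G}\le\sqrt u$. By Condition 1(a) and $\theta\le1/10$,
$$\operatorname{tr}(Y^\top GB^*V^2)=\langle YV,GB^*V\rangle\ge a^2-ab-\theta(a+b)a-6\kappa\tau\ge\tfrac12a^2-u-6\kappa\tau .$$
Taking $V^2=I-Z$ bounds $\mathbb E\zeta^2$. Taking $V^2=(Z^{-1}-I)/\operatorname{tr}Z^{-1}$ bounds $\mathbb E\zeta^3$.

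*The fourth potential.* Directly,
$$\mathbb E\zeta^4=-K\|\nabla L\,A^\top+\lambda B\|_F^2-\|B^\top\nabla L\,(I-A^\top A)\|_F^2\le0.\qquad∎$$

### B.3 Controlling the error terms

Let $j^*$ be the first step whose state is not good, or $n$ if there is no such step before $n$. Write $\mathbb E_l$ for expectation given the history up to step $l$. By (11),
$$\mathbb E\sum_{l<j^*}\eta^2X_l^2=O(n\eta^2K^2M)=O\Big(\frac1{C_3T^2}\Big).$$
The same bound holds for the second moments of the four stopped martingales
$$\sum_{l<j\wedge j^*}\eta\,(\zeta_l^i-\mathbb E_l\zeta_l^i).$$

Take $C_3$ large. By Markov's inequality and Doob's maximal inequality, the following all hold with probability at least $0.995$:

- $\eta X_l\le c_0$ for every $l<j^*$;
- $C\sum_{l<j^*}\eta^2X_l^2\le1/(2T)$, with $C$ as in Lemma 13;
- each of the four martingales stays within $1/(4T)$ of zero.

On this event, Lemma 13 shows that $Q_{j^*}$ is invertible and that
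$$\Phi^i_j-\Phi^i_{j_0}\le\eta\sum_{l=j_0}^{j-1}\mathbb E_l\zeta^i_l+\frac1T\qquad\text{for all }j_0\le j\le j^*.\tag{12}$$

### B.4 Convergence

*Proof of Theorem 8.* We work on the event above and show that the state at $j=j^*$ is good. Each step below combines (12) with Lemma 14.

**The matrix $D$ stays bounded.** Let $j_0\le j$ be the last index with $\|D_{j_0}\|_F^2\le2$. The drift of $\Phi^1$ is at most $2K$ at $j_0$, and it is nonpositive at the later steps before $j$. Hence
$$\|D_j\|_F^2\le2+2\eta K+1/T\le4 .$$
Taking $j_0=0$ instead, and using $\Phi^1_0\le1$ and $\Phi^1_j\ge0$, we obtain
$$\eta\sum_{l<j}u_l\le2\eta\sum_{l<j}\lambda_l+\frac2K\le7 .$$

**The overlap does not degenerate.** We have $\Phi_j^3-\Phi_0^3\le14+1+1/T\le16$. Thus $\operatorname{tr}Z_j^{-1}\le M$.

**The loss is small on average.** Since $\Phi_j^2\ge0$, we have $\eta\sum_{l<j}w_l\le\Phi_0^2+16$. By (10),
$$\kappa\,\eta\sum_{l<j}L_l\le\Phi_0^2+23\le P .$$

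**The current loss is small.** For each $l<j$, the fourth potential gives $L_j\le L_l+\frac92\lambda_l+\frac1T$. Multiplying by $\eta$ and summing over $l$ yields $\eta jL_j\le P/\kappa+15$. Also $L_j\le5/2$, by (6) and the bound on $D_j$. Therefore
$$\kappa(1+\eta j)L_j\le P+18\le2P .$$

So the state at $j^*$ is good, which forces $j^*=n$. In particular $L_n\le2P/(\kappa T)=\varepsilon$. The events of B.1 and B.3 both hold with probability at least $0.99$. ∎

## Appendix C. Perturbations of any size

*Proof of Theorem 5.* We may assume $\Delta^*\ne0$. For a $k\times k$ matrix $Q$ with $\|Q\|_{\rm op}\le1$, let $z,z^*$ be jointly Gaussian, each standard, with $\mathbb E[zz^{*\top}]=Q$. Define
$$G(Q)=\mathbb E\big[\nabla F(z)\nabla F(z^*)^\top\big].$$
Then $\|G\|_F\le1$ and $G(Q^\top)=G(Q)^\top$.

If $W'$ has orthonormal rows, its loss is $\mathbb EF(z)^2-\mathbb EF(z)F(z^*)$ with $Q=W'W^{*\top}$. By Gaussian interpolation, this function of $Q$ has gradient $-G$. Likewise, the derivative of $G$ in a direction $U$ is $\mathbb E[\nabla^2F(z)\,U\,\nabla^2F(z^*)]$, after mollifying $F$ if necessary. So, in Frobenius norm, the loss is $1$-Lipschitz in $Q$ and $G$ is $b^2$-Lipschitz.

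**The flow of the overlap.** Stein's lemma gives $\mathbb E[px^\top]=SW_t-GW^*$, where
$$S=\mathbb E\big[\nabla F(z)\nabla F(z)^\top+(F(z)-F(z^*))\nabla^2F(z)\big].$$
Since $S$ is symmetric, it cancels in $\mathbb E\Omega$. Hence $\dot W_t=GW^*-QG^\top W_t$. This is a Lipschitz vector field on the compact manifold of matrices with orthonormal rows, so the flow exists for all time. It satisfies
$$\dot Q=V(Q):=G-QG^\top Q,\qquad Q(0)=(I+\Delta^*\Delta^{*\top})^{-1/2}.$$
The map $V$ is $(2b^2+2)$-Lipschitz. The loss is nonincreasing, because its derivative is $-\langle G,G-QG^\top Q\rangle\le0$.

**The positive definite cone is invariant.** Both $Q(t)$ and $Q(t)^\top$ solve this equation with the same initial value. By uniqueness, $Q(t)$ is symmetric, and so is $G$.

As long as $Q\succ0$, applying (2) to directional derivatives of $F$ gives $G\succeq0$. The smallest eigenvalue $\sigma$ of $Q$ is Lipschitz in $t$. For almost every such $t$, and a corresponding unit eigenvector $v$,
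$$\dot\sigma=(1-\sigma^2)\,v^\top Gv\ge0 .$$
Therefore $Q(t)\succeq e^{-a}I$ for all $t$.

**The rate.** Fix $t$ and work in an eigenbasis of $Q$, with eigenvalues $e^{-a_i}$, where $0\le a_i\le a$. Let $\mu_\alpha=\hat F_\alpha^2$ and $E_\alpha=\sum_ia_i\alpha_i$. By (2),
$$\mathcal L=\sum_\alpha\mu_\alpha(1-e^{-E_\alpha}),\qquad G_{ii}=\sum_\alpha\mu_\alpha\alpha_i\,e^{a_i-E_\alpha}.$$
Consequently,
$$\frac d{dt}\log\det Q=\sum_iG_{ii}(e^{a_i}-e^{-a_i})\ge2\sum_\alpha\mu_\alpha E_\alpha e^{-E_\alpha}.$$

We have $\sum_\alpha\mu_\alpha E_\alpha\le a\,\mathbb E|\nabla F|^2\le a$. So the indices with $E_\alpha>2a/\varepsilon$ have total mass at most $\varepsilon/2$. If $\mathcal L>\varepsilon$, the remaining indices contribute more than $\varepsilon/2$ to $\mathcal L$, and hence to $\sum_\alpha\mu_\alpha E_\alpha$. In that case
$$\frac d{dt}\log\det Q>\varepsilon e^{-2a/\varepsilon}.$$
Since $\log\det Q(0)\ge-ra$ and $\log\det Q\le0$, this cannot hold throughout $[0,T]$. The loss is nonincreasing, so the first claim follows.

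**Online SGD.** The residual $F(W_jx)-F(W^*x)$ is a centered $2$-Lipschitz function of $x$, so its fourth moment is $O(1)$. Hence $\mathbb E\|\Omega\|_F^2=O(d)$. Because $\Omega$ is antisymmetric,
$$\|e^{-\eta\Omega}-I+\eta\Omega\|_F\le\tfrac12\eta^2\|\Omega\|_F^2 .$$
Thus $Q_{j+1}-Q_j$ is the sum of three terms: $\eta V(Q_j)$, a martingale difference with second moment $O(\eta^2d)$, and a remainder with expected norm $O(\eta^2d)$. Doob's inequality and the discrete Grönwall inequality give
$$\mathbb E\|Q_n-Q(T)\|_F\le Ce^{(2b^2+2)T}\big(\sqrt{\eta dT}+\eta(d+b^2)T\big).$$
This is at most $\varepsilon/100$ once $n/d$ exceeds a function of $r,a,b,\varepsilon$. Markov's inequality and the Lipschitz bound on the loss finish the proof. ∎
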